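# The Peak Location Estimate for a Response Surface: Sharp Conditions for the Normal Limit and Laws Beyond It

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximizer of a kernel estimate, with nonrandom bandwidth $b$, of a regression surface in $m$ predictors with a nondegenerate peak. The design is fixed and the errors are iid. For errors with finite variance, the normal limit of Facer and Müller holds if $nb^{m+4}\to\infty$ and an explicit tail functional of the errors tends to zero. The second condition follows from the first when $m\le4$. Both are necessary if the kernel takes both signs and either $nb^{m+4}$ stays away from zero or the errors have $m$ moments. Under the tail condition, $b\sim cn^{-1/(m+4)}$ gives a nonnormal limit.

For grid designs we prove a law that makes no assumption on the error distribution. Whenever the estimation error tends to zero but is of larger order than $b$, it is asymptotically uniform on a randomly scaled ellipsoid determined by the Hessian. For Pareto-type errors and a range of small bandwidths, the limit is an explicit Student mixture. On grids, under a moment and a bias condition, a convex hull confidence region has the same asymptotic level in all bandwidth regimes.

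Key Words: Nonparametric regression, maximal response, kernel method, heavy tails, elliptical distribution, confidence region

## 1. Introduction

The aim of a response surface experiment is often to locate the predictor levels $\theta$ at which the mean response is largest. A nonparametric approach is to smooth the data and take the maximizer $\hat\theta$ of the fitted surface. For one predictor this was analyzed by Müller (1985). Theorem 3.1 of Facer and Müller (2003) shows that $\hat\theta$ is asymptotically normal for $m$ predictors, and it yields confidence ellipsoids. That theorem requires $nb^{m+4}/\log n\to\infty$. Its proof also uses more than two error moments and a further lower bound on $b$.

Related normal limits are due to Eddy (1980) and Romano (1988) for density modes, Ziegler (2002) for random designs, and Mokkadem et al. (2011) for semirecursive estimates. Other work concerns optimal rates and the procedures attaining them (Belitser et al., 2012; Yoo and Ghosal, 2019; Akhavan et al., 2022). The normal limits give sufficient conditions, and all require at least $nb^{m+4}\to\infty$. This excludes a natural choice. The optimal bandwidth for fitting the surface with a second order kernel, which is the target of cross-validation, has order $n^{-1/(m+4)}$. Any undersmoothing leads further away from the existing theory.

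We determine when the normal limit holds and study what replaces it. The regression function needs two continuous derivatives only near a nondegenerate interior peak.

- Theorem 3.1 derives the normal limit, in any dimension and with finite variance, from $nb^{m+4}\to\infty$ and a tail condition. Under the provisos in the abstract, these conditions are also necessary. Finite variance implies the tail condition for all such bandwidths exactly when $m\le4$.
- Theorem 3.2 gives the nonnormal limit at $b\sim cn^{-1/(m+4)}$, under the same tail condition.
- Theorem 3.3 treats grid designs with *arbitrary* iid errors. If $b\ll\|\hat\theta-\theta\|\ll1$ in probability, the law of $\hat\theta-\theta$ is asymptotically elliptical and unimodal, with shape given by the inverse Hessian. Theorem 3.4 finds the limit explicitly for Pareto-type errors and a range of bandwidths.
- Theorem 4.1 gives, on grids and under moment and bias conditions, one confidence region for all these regimes. It uses no estimate of the variance or the Hessian.

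Theorems 3.1–3.3 also cover peaks of derivatives, under one more bandwidth restriction.

Several ingredients are borrowed. Limits given by the maximizer of a Gaussian process with parabolic drift go back to Chernoff (1964), Eddy (1982) and Kim and Pollard (1990). Chen et al. (1996) estimate $\theta$ from the largest unsmoothed responses, where the error tail also governs the accuracy. Blocking and Poisson limits are standard in extreme value theory (Leadbetter et al., 1983; Resnick, 1987); see Beliaev and Hegde (2026) for smooth Gaussian fields. Confidence regions formed from hulls of independent estimates are due to Kuchibhotla et al. (2024). The proof of Theorem 3.3 differs from the usual extreme value arguments because it uses no tail asymptotics.

Section 2 sets out the model and preliminary lemmas, Section 3 the limit theorems, and Section 4 the confidence region. Section 5 discusses limitations. All proofs are in the Appendix.

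## 2. Preliminaries

We observe $y_i=g(x_i)+\epsilon_i$, $i=1,\dots,n$. Here $x_i\in A_i$, and the measurable sets $A_i$ partition a compact set $\mathcal X\subset\mathbb R^m$. For a multiindex $\nu$, the derivative $f=g^{(\nu)}$ is estimated by

$$\hat f(x)=\frac1{b^{|\nu|+m}}\sum_{i=1}^n y_i\int_{A_i}K\Big(\frac{x-s}b\Big)ds. \tag{2.1}$$

To avoid boundary effects, fix a compact set $\Theta$ in the interior of $\mathcal X$. Let $\hat\theta$ be any measurable maximizer of $\hat f$ over $\Theta$. With $\lambda$ denoting Lebesgue measure, put

$$N=nb^m/\lambda(\mathcal X),\qquad N_\nu=Nb^{|\nu|}.$$

We use the following conditions.

**(C1)** The $\epsilon_i$ are iid copies of $\epsilon$, with mean $0$ and variance $\sigma^2\in(0,\infty)$.

**(C2)** $\max_i|n\lambda(A_i)/\lambda(\mathcal X)-1|\to0$ and $\max_i\operatorname{diam}A_i=O(n^{-1/m})$.

**(C3)** $g$ is $C^{|\nu|}$ in the interior of $\mathcal X$. The function $f$ has a unique maximizer $\theta$ over $\Theta$, which is interior to $\Theta$. Near $\theta$, $g$ is $C^{|\nu|+2}$, and $H=-\nabla^2f(\theta)$ is positive definite.

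**(C4)** $K$ vanishes outside $[-1,1]^m$ and has a Lipschitz gradient on $\mathbb R^m$. For $|\rho|\le|\nu|+1$, the moment $\int K(z)z^\rho dz$ equals $(-1)^{|\nu|}\nu!$ if $\rho=\nu$, and $0$ otherwise.

**(C5)** $b=b(n)$ is nonrandom, $b\to0$ and $N\to\infty$. If $\nu\ne0$, also $n^{1/m}b^{|\nu|+2}\to\infty$.

The design is a *grid* if, in addition, $\mathcal X$ is a box and the $A_i$ are the congruent cells of a rectangular lattice. The letters $c,C$ denote positive constants that do not depend on $n$.

Let $f_n$ be (2.1) with $g(x_i)$ in place of $y_i$. Write

$$\xi=\hat f-f_n,\qquad \Delta_n(x)=f_n(\theta)-f_n(x),\qquad q(z)=\tfrac12z^THz .$$

The first lemma describes the noise-free surface.

**Lemma 2.1** Assume (C2)–(C5).

(a) Uniformly on $\Theta$,
$$c\|x-\theta\|^2-o(b^2)\le\Delta_n(x)\le C(b^2+\|x-\theta\|^2).$$
Uniformly on balls around $\theta$ whose radii tend to zero,
$$\Delta_n(x)=q(x-\theta)+o(b^2+\|x-\theta\|^2).$$

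(b) $\nabla f_n(\theta)=o(b)$, and $\nabla^2f_n\to-H$ uniformly on $\|x-\theta\|\le b$.

Thus, for large $n$, $f_n$ has a unique maximizer $\theta_n$ on the ball in (b), and

$$\theta_n-\theta=(H+o(1))^{-1}\nabla f_n(\theta)=o(b). \tag{2.2}$$

To describe the noise, let $V=\int K^2$ and $s_n^2=\sigma^2V/(Nb^{2|\nu|})$. Define

$$Z_n(u)=\frac{\xi(\theta+bu)}{s_n},\qquad Z(u)=V^{-1/2}\int K(u-v)\,dB(v),$$

where $B$ is Gaussian white noise. Let $\Theta_n=(\Theta-\theta)/b$.

**Lemma 2.2** Assume (C1)–(C5).

(a) On every closed ball, $Z_n\to Z$ in distribution in the space $C^1$.

(b) Fix $p>2$. For large $n$, all $y>0$ and all unit cubes $Q$ meeting $\Theta_n$,

$$P\Big(\sup_Q|Z_n|>y\Big)\le Ce^{-cy^2}+CN\,E\min\Big\{1,\frac{|\epsilon|}{N_\nu s_ny}\Big\}^p. \tag{2.3}$$

The same constants work if the errors are replaced by any centered iid variables with variance at most $\sigma^2$.

The regimes are separated by the ratio of the drop of the surface over one bandwidth to the noise level,

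$$\kappa_n=\frac{b^2}{s_n}=\Big(\frac{nb^{m+2|\nu|+4}}{\sigma^2V\lambda(\mathcal X)}\Big)^{1/2}.$$

**Lemma 2.3** Assume (C1)–(C5).

(a) If $\kappa_n\to0$, then $\|\hat\theta-\theta\|/b\to\infty$ in probability.

(b) If $\nu=0$, and $E|\epsilon|^r<\infty$ and $n=O(N^r)$ for some $r\ge2$, then $\hat\theta\to\theta$ in probability.

## 3. Limit Distributions of the Peak Location Estimate

A single error $\epsilon_i$ produces a bump of height about $|\epsilon_i|/N_\nu$ in $\hat f$. This bump competes with the true peak when its height exceeds $\|x_i-\theta\|^2$. The expected number of such errors is measured by

$$\tau_n=n\,E\Big[\min\{|\epsilon|/N_\nu,\,1\}^{m/2};\ |\epsilon|>N_\nu b^2\Big].$$

Let $\gamma_n^2=nb^{m+2|\nu|+2}$ and $\Sigma=\sigma^2\lambda(\mathcal X)\int\nabla K\,\nabla K^T$. We relate the conditions

$$\kappa_n\to\infty\quad\text{and}\quad\tau_n\to0 \tag{3.1}$$

to the conclusion

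$$\gamma_n(\hat\theta-\theta_n)\xrightarrow{\mathcal D}\mathcal N_m(0,H^{-1}\Sigma H^{-1}). \tag{3.2}$$

For necessity, large errors must be able to push the surface upward:

**(S)** $K$ takes both signs, or $P(\epsilon<-t)\le CP(\epsilon>t)$ for all large $t$.

Condition (S) holds if $\nu\neq0$ or the kernel has order at least three, as in Facer and Müller (2003).

**Theorem 3.1** Assume (C1)–(C5).

(a) Condition (3.1) implies (3.2).

(b) Under (S), $\hat\theta-\theta=o_p(b)$ if and only if (3.1) holds.

(c) Assume (S), and that either $\liminf\kappa_n>0$ or $E|\epsilon|^m<\infty$. Then (3.2) holds if and only if (3.1) holds.

To recover the usual centering, let $K$ have order $k$, let $g$ be $C^{k+1}$ near $\theta$, and let $nb^{2k+m+2}\to d^2$. Suppose the discretization error is negligible. For this, $\gamma_nn^{-1/m}\to0$ suffices if $\nu=0$, and $\gamma_nn^{-1/m}b^{-|\nu|-1}\to0$ suffices otherwise. Then (2.2) and a Taylor expansion give

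$$\gamma_n(\theta_n-\theta)\to dH^{-1}\mu,\qquad \mu=(-1)^k\sum_{|\rho|=k}\frac{\nabla g^{(\rho)}(\theta)}{\rho!}\int K(z)z^\rho dz. \tag{3.3}$$

Together, (3.2) and (3.3) are the conclusion of Theorem 3.1 of Facer and Müller, apart from a sign that is dropped between their equations (3.2) and (3.3).

**Corollary 3.1** Assume (C1)–(C5).

(a) Let $\liminf\kappa_n>0$ and $E|\epsilon|^r<\infty$ for some $r\ge2$. If $r\ge m/2$ or $n=O(N_\nu^r)$, then $\tau_n\to0$. In particular, finite variance suffices for $m\le4$.

(b) If $E|\epsilon|^m<\infty$, which is automatic for $m\le2$, then (3.2) holds if and only if $nb^{m+2|\nu|+4}\to\infty$.

(c) For each $m\ge5$ and $\nu=0$, there are bandwidths with $\kappa_n\to\infty$ and errors satisfying (C1) for which (3.2) fails.

The proof of Facer and Müller uses $n^{1-2/r}b^m\ge c\log n$ and $\kappa_n^2/\log n\to\infty$. These imply $n=O(N_\nu^r)$, so their conditions imply (3.1).

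We turn to the critical bandwidth.

**Theorem 3.2** Assume (C1)–(C5), $\kappa_n\to\kappa\in(0,\infty)$ and $\tau_n\to0$. Then

$$\frac{\hat\theta-\theta}b\xrightarrow{\mathcal D}U=\operatorname*{argmax}_{u\in\mathbb R^m}\{Z(u)-\kappa q(u)\}.$$

The law of $U$ is symmetric about zero and absolutely continuous. It satisfies $P(\|U\|>t)\le Ce^{-ct^4}$, so it is not normal.

When $\kappa_n\to0$, the maximum is chosen among many separate bumps, and its distance from $\theta$ depends on the error distribution. The next result shows that the shape of the law does not.

**Theorem 3.3** Assume (C2)–(C5) and a grid design. Let the errors be iid with any distribution. Suppose that, in probability,

$$\hat\theta\to\theta\quad\text{and}\quad\|\hat\theta-\theta\|/b\to\infty. \tag{3.4}$$

Then, on an extended probability space, there are random variables $R_n>0$ and vectors $W_n$ such that $W_n$ is uniform on the unit ball, $W_n$ is independent of $R_n$, and

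$$\hat\theta-\theta=R_nH^{-1/2}\{W_n+o_p(1)\}. \tag{3.5}$$

In particular, the direction of $H^{1/2}(\hat\theta-\theta)$ is asymptotically uniform on the unit sphere.

By Lemma 2.3, (3.4) holds under (C1) when $\nu=0$, $nb^{m+4}\to0$, and $E|\epsilon|^r<\infty$ and $n=O(N^r)$ for some $r\ge2$. The shape matrix in (3.5) is $H^{-1}$, in contrast to $H^{-1}\Sigma H^{-1}$ in (3.2). The kernel and the errors enter only through the scalar $R_n$.

For power tails the whole limit can be computed, and no grid is needed. Put $K_\pm=\sup(\pm K)\geq 0$.

**Theorem 3.4** Assume (C1)–(C5) and $\nu=0$. Let $t^\alpha P(\pm\epsilon>t)\to c_\pm$ as $t\to\infty$, where $\alpha>\max(2,m/2)$ and $c_*=c_+K_+^\alpha+c_-K_-^\alpha>0$. Define

$$\omega_n=\Big(\frac{c_*n}{\lambda(\mathcal X)N^\alpha}\Big)^{1/(2\alpha-m)}.$$

If $\omega_n\to0$ and $N\omega_n^4/\log n\to\infty$, then

$$\frac{\hat\theta-\theta}{\omega_n}\xrightarrow{\mathcal D}(\Phi/S)^{1/2}\zeta .$$

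Here $\zeta$, $S$ and $\Phi$ are independent, $\zeta\sim\mathcal N_m(0,H^{-1})$, $S$ is gamma with shape $\alpha+1-m/2$ and unit scale, and

$$P(\Phi\le t)=\exp(-c_0t^{m/2-\alpha}),\qquad c_0=\frac{(2\pi)^{m/2}\,\Gamma(\alpha-m/2)}{\Gamma(\alpha)\,(\det H)^{1/2}}.$$

Given $\Phi$, the limit is a multivariate Student law. If $N\asymp n^\beta$, the bandwidth conditions of Theorem 3.4 read $1/\alpha<\beta<4/(m+2\alpha)$. The critical bandwidth corresponds to $\beta=4/(m+4)$.

## 4. Application: Confidence Regions for the Peak Location

In practice one does not know which regime describes a given experiment. All the laws above are symmetric, however, and this is enough for the hull method of Kuchibhotla et al. (2024).

Fix $J>m$ and consider a grid whose number of layers in the first coordinate is a multiple of $J$. Merge each group of $J$ consecutive cells in that direction. The $j$th subdesign consists of the merged cells and the $j$th observation in each of them. Let $\hat\theta^{(j)}$ be the peak estimate from this subdesign, and let $f_n^{(j)}$ be its noise-free surface.

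**Theorem 4.1** Assume (C1)–(C5), $\nu=0$ and a grid as above. Let $E|\epsilon|^r<\infty$ and $n=O(N^r)$ for some $r\ge2$, and let $\gamma_n\nabla f_n^{(j)}(\theta)\to0$ for each $j$. Then

$$P\big(\theta\in\operatorname{conv}\{\hat\theta^{(1)},\dots,\hat\theta^{(J)}\}\big)\to1-2^{1-J}\sum_{l=0}^{m-1}\binom{J-1}l. \tag{4.1}$$

No convergence of $\kappa_n$ is required. By Lemma 2.1(b), the bias condition holds automatically if $nb^{m+4}=O(1)$. For larger bandwidths it corresponds to $d=0$ in (3.3).

The diameter of the region is at most $2\max_j\|\hat\theta^{(j)}-\theta\|$. It is therefore $O_p(\gamma_n^{-1})$ when $\liminf\kappa_n>0$, and it tends to zero in probability in all cases. For two predictors and $J=9$, the asymptotic level is $247/256\approx0.965$.

## 5. Concluding Remarks

The normal approximation can fail for two reasons. The fitted surface may be too rough near the peak, which is measured by $\kappa_n$. A distant large error may also overtake the peak, which is measured by $\tau_n$. With finite variance and $\kappa_n\to\infty$, the second failure can occur only in five or more dimensions.

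Our results concern nonrandom bandwidths and a fixed function $g$. Theorem 3.3 uses the translation invariance of a grid, and we identify the radial law only under the conditions of Theorem 3.4. We have not excluded that (3.2) holds in exceptional cases with $m\ge3$, $\kappa_n\to0$ and fewer than $m$ moments.

## Appendix

### A.1 Results from Probability Theory

We use symmetrization, Dudley's entropy bound, Borell's inequality and the argmax theorem as given in van der Vaart and Wellner (1996), together with the following three results.

**(F1)** (Einmahl and Li, 2008; Theorem 4 of the arXiv version.) Let $X_i$ be independent centered elements of a separable Banach space, and let $p>2$. Put $v=\sup_{\|\phi\|\le1}\sum_iE\phi(X_i)^2$, the supremum being over linear functionals. Then, for $t>0$,

$$P\Big(\Big\|\sum X_i\Big\|\ge2E\Big\|\sum X_i\Big\|+t\Big)\le e^{-t^2/(3v)}+C_pt^{-p}\sum E\|X_i\|^p .$$

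**(F2)** (Kim and Pollard, 1990, Lemma 2.6.) Consider a continuous Gaussian process on $\mathbb R^m$ whose increments between distinct points have positive variance. Almost surely, it attains its supremum at no more than one point.

**(F3)** (Wendel, 1962.) Take $J$ iid vectors in $\mathbb R^m$ whose law is symmetric about zero and gives no mass to any hyperplane through zero. Their convex hull contains zero with the probability on the right of (4.1).

### A.2 Auxiliary Results and Proofs

Put $h_n(u)=-\Delta_n(\theta+bu)/s_n$. Then $\hat u=(\hat\theta-\theta)/b$ maximizes $Z_n+h_n$ over $\Theta_n$. We repeatedly use

$$N_\nu s_n\asymp N^{1/2},\qquad N_\nu b^2\asymp\kappa_nN^{1/2}.$$

Dominated convergence gives, for $E|\epsilon|^r<\infty$ and $p>r$,

$$E\min\{1,|\epsilon|/t\}^p=o(t^{-r})\qquad(t\to\infty). \tag{A.1}$$

**Proof of Lemma 2.1.** Write $f_n=f_b+D_n$, where

$$f_b(x)=b^{-|\nu|}\int K(z)g(x-bz)\,dz.$$

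Taylor expansions of $g$, $\nabla g$ and $\nabla^2g$, together with (C4), give three facts: $f_b\to f$ uniformly on $\Theta$, $\nabla f_b(\theta)=o(b)$, and $\nabla^2f_b\to\nabla^2f$ uniformly near $\theta$.

The term $D_n$ is the same kernel transform applied to $g_n-g$, where $g_n=\sum g(x_i)1_{A_i}$. Hence, for $j=0,1,2$, the quantity $b^j\|\nabla^jD_n(x)\|$ is at most $Cb^{-|\nu|}$ times the supremum of $|g_n-g|$ over the window at $x$.

If $\nu\ne0$, this bound is $O(n^{-1/m}b^{-|\nu|})=o(b^2)$ on $\Theta$. If $\nu=0$, it is $o(1)$ on $\Theta$. Since then $\nabla g(\theta)=0$, near $\theta$ it is also at most

$$Cn^{-1/m}(b+\|x-\theta\|)=o(b^2+\|x-\theta\|^2).$$

This proves (b), and proves (a) in a neighborhood of $\theta$. Outside that neighborhood, (a) follows from uniform convergence and the uniqueness of $\theta$. □

**Proof of Lemma 2.2.** Let $u_i=(x_i-\theta)/b$ and $k_i(u)=N\int_{(A_i-\theta)/b}K(u-v)\,dv$. Then

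$$Z_n(u)=(\sigma^2VN)^{-1/2}\sum_i\epsilon_ik_i(u).$$

By (C2), the $k_i$ and their gradients are uniformly bounded and uniformly Lipschitz. They differ from $K(\cdot-u_i)$ and its gradient by $o(1)$. At most $CN$ of them are nonzero on a given unit cube $Q$.

Let $F$ be $Z_n$ or one of its partial derivatives. After symmetrization, and conditionally on the errors, $F$ has sub-Gaussian increments for the metric $C(N^{-1}\sum\epsilon_i^2)^{1/2}\|u-v\|$. The sum runs over the indices just counted. Dudley's bound gives

$$E\sup_{u,v\in Q,\ \|u-v\|\le\delta}|F(u)-F(v)|^2\le C\delta,\qquad E\sup_Q|F|^2\le C .$$

Thus $Z_n$ is tight in $C^1$ on balls. The covariances are Riemann sums converging to those of $Z$, and the weights are $O(N^{-1/2})$. The Lindeberg theorem now gives (a).

For (b), we may assume that $y$ exceeds a large constant. Truncate the errors at $t=N_\nu s_ny$. The probability that a relevant error is changed is at most $CNP(|\epsilon|>t)$. Recentering changes $Z_n$ by at most $CN^{1/2}\sigma^2/t\le C$. Apply (F1) in $C(Q)$ to the recentered sum. Its expected norm and its weak variance are bounded, so the resulting bound is

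$$e^{-cy^2}+CNt^{-p}E[|\epsilon|^p;|\epsilon|\le t].$$

This proves (2.3). □

**Proof of Lemma 2.3.** (a) By Lemma 2.1, $h_n\to0$ locally uniformly. Hence, for $\ell<\ell'$,

$$\limsup P(\|\hat u\|\le\ell)\le P\Big(\sup_{\|u\|\le\ell}Z\ge\sup_{\|u\|\le\ell'}Z\Big).$$

The right side tends to zero as $\ell'\to\infty$, because $Z$ contains an infinite iid normal sequence.

(b) Sum (2.3), with $y=\delta/s_n$ and $p>r$, over $O(b^{-m})$ cubes. By (A.1),

$$P\Big(\sup_\Theta|\xi|>\delta\Big)\le Cne^{-c\delta^2N}+o(nN^{-r})\to0.$$

Consistency follows from Lemma 2.1(a). □

We next bound the contribution of distant points. Fix $p>\max(2,m)$. On the unit cube at $j\in\mathbb Z^m$, with $\|j\|$ large, Lemma 2.1(a) gives $h_n\le-c\kappa_n\|j\|^2$. By (2.3), for all $\ell$ above a fixed constant,

$$P\Big(\sup_{u\in\Theta_n,\,\|u\|\ge\ell}(Z_n+h_n)\ge-c\kappa_n\ell^2\Big)\le C\!\!\sum_{\ell/2\le\|j\|\le C/b}\!\Big[e^{-c\kappa_n^2\|j\|^4}+NE\min\Big\{1,\frac{|\epsilon|}{N_\nu b^2\|j\|^2}\Big\}^p\Big]. \tag{A.2}$$

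Since $h_n(0)=0$, adding $P(Z_n(0)<-c\kappa_n\ell^2)$ to the right side gives a bound for $P(\|\hat u\|\ge\ell)$.

**Lemma A.1** Assume (C1)–(C5) and $\liminf\kappa_n>0$. If $\tau_n\to0$, then $\hat u$ is tight. Under (S), the converse holds.

**Proof.** Put $Y=|\epsilon|/(N_\nu b^2)$. Splitting the sum at $\|j\|^2=Y$ gives

$$\sum_{1\le\|j\|\le C/b}\min\{1,Y/\|j\|^2\}^p\le CY^p1_{\{Y\le1\}}+C\min\{Y,b^{-2}\}^{m/2}1_{\{Y>1\}}.$$

After taking expectations and multiplying by $N$, the first term is $o(\kappa_n^{-2})$ by (A.1), and the second is $O(\tau_n)$. The exponential terms in (A.2) have a small sum for large $\ell$, and $Z_n(0)=O_p(1)$. This proves tightness.

For the converse, suppose $\tau_n\ge c_1>0$ along a subsequence. Assume first that $K$ takes both signs. Fix a small $\delta_0$ and a large $\ell$, and consider the indices with $\ell b\le\|x_i-\theta\|\le\delta_0$. For each such $i$ there are points $x_i^+,x_i^-\in\Theta$, within $O(b)$ of $x_i$, at which the weight of $\epsilon_i$ in $\hat f$ is at least $c/N_\nu$ and at most $-c/N_\nu$, respectively.

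Call $i$ *large* if $|\epsilon_i|>C_1N_\nu\|x_i-\theta\|^2$, and let $p_i$ be the probability of this event. By Lemma 2.1(a), we can choose $C_1$, independently of $\ell$, so that a large error contributes at least $\Delta_n(x)+\|x_i-\theta\|^2$ at one of the points $x=x_i^\pm$.

A shell around $\theta$ with radii $\ell b$ and $t\in[2\ell b,\delta_0]$ contains at least $cnt^m$ design points. Therefore

$$\sum_ip_i\ge c\,nE\big[\min\{b^2Y,1\}^{m/2};\ Y>4C_1\ell^2\big]\ge c\tau_n-C_\ell NP(Y>1).$$

Here $c$ does not depend on $\ell$, and $NP(Y>1)=o(\kappa_n^{-2})$. Also $\max p_i\to0$. We can thus select a set $I$ of indices with $c_2\le\sum_Ip_i\le1/4$, where $c_2>0$ does not depend on $\ell$.

For $i\in I$, let $E_i$ be the event that $i$ is the only large index in $I$ and that the errors other than $\epsilon_i$ contribute at least $-C_2s_n$ at both points $x_i^\pm$. By independence and Chebyshev's inequality, $P(E_i)\ge p_i/2$ for a suitable $C_2$. These events are disjoint. Hence, with probability at least $c_2/2$,

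$$\sup_{\Theta_n}(Z_n+h_n)\ge\kappa_n\ell^2-C_2 .$$

For any fixed $\ell_0$, the supremum over $\|u\|\le\ell_0$ is at most $O_p(1)+o(\kappa_n)$. Taking $\ell$ large gives $\liminf P(\|\hat u\|>\ell_0)\ge c_2/4$ along the subsequence, for every $\ell_0$. So $\hat u$ is not tight.

If $K$ does not take both signs, then $K\ge0$. In that case use only positive large errors. By (S), this reduces each $p_i$ by at most a constant factor. □

**Proof of Theorem 3.2.** Borell's inequality gives $P(\sup_Q|Z|>y)\le Ce^{-cy^2}$ for unit cubes $Q$. Summing over cubes, as in (A.2), shows that $U$ exists and satisfies the stated tail bound. It is unique by (F2). It is symmetric because $Z(-\cdot)$ has the same covariance as $Z$.

By Lemmas 2.1 and 2.2, $Z_n+h_n\to Z-\kappa q$ in distribution, uniformly on compact sets. By Lemma A.1, $\hat u$ is tight. The argmax theorem gives $\hat u\to U$ in distribution.

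It remains to prove absolute continuity. Let $Q$ be a cube of small side $\delta$, with center $u_0$ in a fixed bounded set, and put $X=\nabla Z(u_0)$. The covariance of $X$ is nonsingular, since no directional derivative of $K$ vanishes identically. Gaussian regression gives, on $Q$,

$$\nabla Z(u)=X+\Gamma(u)X+Y(u).$$

Here $Y$ is independent of $X$, $\|\Gamma(u)\|\le C\delta$, and $E\sup_Q\|Y\|^m\le C\delta^m$ by Dudley's bound. If $U\in Q$, the equation $\nabla Z(U)=\kappa HU$ forces

$$\|X-\kappa Hu_0\|\le C\delta+2\sup_Q\|Y\|.$$

As $X$ has a bounded density, $P(U\in Q)\le C\delta^m$. Thus $U$ has a locally bounded density. □

**Proof of Theorem 3.1.** (a) By Lemma A.1, $\hat u$ is tight. Also $(Z_n+h_n)/\kappa_n\to-q$ in probability, uniformly on compact sets. Hence $\hat u\to0$ in probability.

Put $u_n^*=(\theta_n-\theta)/b$, so that $\nabla h_n(u_n^*)=0$. By Lemmas 2.1(b) and 2.2(a), with probability tending to one,

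$$0=\nabla Z_n(\hat u)+\nabla h_n(\hat u)=\nabla Z_n(0)+o_p(1)-\kappa_n\{H+o_p(1)\}(\hat u-u_n^*).$$

Thus $\kappa_n(\hat u-u_n^*)\to H^{-1}\nabla Z(0)$ in distribution. Since $\kappa_n/b=\gamma_n(\sigma^2V\lambda(\mathcal X))^{-1/2}$, this is (3.2).

(b) Sufficiency was just shown. For necessity, let $\hat u\to0$ in probability, and pass to any subsequence with $\kappa_n\to\kappa\in[0,\infty]$. Lemma 2.3(a) excludes $\kappa=0$. Lemma A.1 then gives $\tau_n\to0$, and Theorem 3.2 excludes $\kappa<\infty$.

(c) Assume (3.2) and pass to a subsequence as in (b). If $\kappa>0$, then $\hat u$ is tight, so $\tau_n\to0$. Theorem 3.2 excludes $\kappa<\infty$, because $U$ is not normal.

If $\kappa=0$, the hypothesis gives $E|\epsilon|^r<\infty$ for $r=\max(2,m)$. Apply (A.2) with $\ell=\delta/\kappa_n$, for any $\delta>0$. The exponential terms have sum $o(1)$. By (A.1), the remaining terms have sum

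$$o\big(N^{1-r/2}\kappa_n^{-r}\ell^{m-2r}\big)=o\big(N^{1-r/2}\kappa_n^{r-m}\big)=o(1).$$

Since $\kappa_n\ell^2\to\infty$, it follows that $\kappa_n\hat u\to0$ in probability. This contradicts (3.2). □

**Proof of Corollary 3.1.** For $y>b^2$, the quantity $\min\{y,1\}^{m/2}$ is at most $b^{m-2r}y^r$ if $r\ge m/2$, and at most $y^r$ if $r\le m/2$. Since $N_\nu b^2\to\infty$, we obtain $\tau_n=o(N^{1-r/2}\kappa_n^{-r})$ in the first case and $\tau_n=o(nN_\nu^{-r})$ in the second. This proves (a).

Part (b) follows from Theorem 3.1(a) and the proof of Theorem 3.1(c). Condition (S) was used there only to obtain $\tau_n\to0$, which now follows from (a).

For (c), take $b=n^{-a}$ with $1/(2m)<a<1/(m+4)$. Take symmetric errors with $P(|\epsilon|>t)=t^{-\alpha}$ for $t\ge1$, where $2<\alpha<1/(1-ma)$. Then $\kappa_n\to\infty$, while $\tau_n\ge nP(|\epsilon|>N)\to\infty$. Apply Theorem 3.1(c). □

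**Proof of Theorem 3.3.** Translate so that $\theta=0$, and write $|x|_H=(x^THx)^{1/2}$. By (3.4), there is a sequence $D=D_n\to\infty$ with $P(\hat\theta\in\mathcal A)\to1$, where

$$\mathcal A=\{Db\le|x|_H\le1/D\}\subset\mathcal A'=\{Db/4\le|x|_H\le2/D\}.$$

*Step 1: Blocks.* Partition space into congruent boxes, called bricks. Each brick is a union of grid cells and has side lengths between $3b$ and $4b$. The field $\xi$ is stationary under grid translations that stay near $\Theta$. Its restrictions to sets separated by a layer of bricks depend on disjoint sets of errors.

Fix an odd $L\ge3$, and group the bricks into tiles of $L^m$ bricks each. Let $v$ be the volume of a tile. For a tile $T$, let $T^-$ and $T^+$ be obtained by removing and adding one outer layer of bricks. Write $M_E=\sup_E\xi$, and define

$$G(t)=P(M_T\ge t),\qquad G^-(t)=P(M_{T^-}\ge t).$$

Let $p(t)$ be the corresponding probability for one brick, and put $y=(L/3)^mp(t)$.

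The set $T^-$ contains at least $(L/3)^m$ mutually separated bricks, so $G^-(t)\ge1-e^{-y}$. The set $T\setminus T^-$ has at most $2mL^{m-1}$ bricks, so

$$G(t)-G^-(t)\le\min\{Cy/L,\ e^{-y}\}.$$

Treating $y\le L^{1/2}$ and $y>L^{1/2}$ separately gives

$$G(t)\le(1+CL^{-1/2})\,G^-(t)\quad\text{for all }t, \tag{A.3}$$

where $C$ depends only on $m$.

By Lemma 2.1(a), there is a sequence $\delta_n\to0$ with the following property. For every $x\in\mathcal A'$, or in a tile meeting $\mathcal A'$, if $T$ is the tile containing $x$, then

$$(1-\delta_n)q(x)<\inf_{T^+}\Delta_n\le\sup_{T^+}\Delta_n<(1+\delta_n)q(x). \tag{A.4}$$

*Step 2: No tile is likely to win.* Let $T$ meet $\mathcal A$. The shell $Db/4\le|x|_H\le Db/2$ contains $J_n\to\infty$ translates of $T^+$ that are separated from each other and from $T^+$. By (A.4), $\Delta_n$ is strictly smaller on these translates than on $T^+$.

If $\hat\theta\in T^+$, then $M_{T^+}$ is therefore strictly the largest of $J_n+1$ iid variables. Hence

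$$\pi_n=\max_{T\cap\mathcal A\neq\emptyset}P(\hat\theta\in T^+)\le(J_n+1)^{-1}\to0.$$

*Step 3: Two bounds involving one monotone function.* Let $M^*=\max_\Theta(\xi-\Delta_n)$, with distribution function $F$. Define the nonincreasing function

$$\varphi(t)=\int G(s+t)\,dF(s)=E\,F(M_T-t).$$

For a lower bound, let $T$ be the tile containing $x\in\mathcal A'$. The variable $M_{T^-}$ is independent of $\sup_{\Theta\setminus T}(\xi-\Delta_n)$, which is at most $M^*$. If $M_{T^-}-(1+\delta_n)q(x)$ is at least this supremum, then $\hat\theta\in T$ by (A.4). With (A.3), this gives

$$P(\hat\theta\in T)\ge(1+CL^{-1/2})^{-1}\,\varphi\big((1+\delta_n)q(x)\big). \tag{A.5}$$

For an upper bound, fix $\eta\in(0,1)$ and choose $t_0$ with $P(M^*<t_0)\le\eta\le F(t_0)$. Let $T$ meet $\mathcal A$, and let $x\in T$. The variable $M'=\sup_{\Theta\setminus T^+}(\xi-\Delta_n)$ is independent of $M_T$. It equals $M^*$ unless $\hat\theta\in T^+$. Thus, for $t\ge t_0$,

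$$P(M'\le t)\le F(t)+\pi_n\le(1+\pi_n/\eta)F(t).$$

If $\hat\theta\in T$ and $M^*\ge t_0$, then $M_T-(1-\delta_n)q(x)\ge\max(t_0,M')$. Conditioning on $M_T$ gives

$$P(\hat\theta\in T,\ M^*\ge t_0)\le(1+\pi_n/\eta)\,\varphi\big((1-\delta_n)q(x)\big). \tag{A.6}$$

*Step 4: The two bounds have nearly the same mass.* Average (A.6) over $x\in T$ and sum over the tiles meeting $\mathcal A$. In the resulting integral, substitute

$$x=\Big(\frac{1+\delta_n}{1-\delta_n}\Big)^{1/2}x'.$$

The Jacobian tends to one, and the new domain lies in $\mathcal A'$ for large $n$. Since $q$ is homogeneous of degree two, we obtain

$$1-\eta-o(1)\le\frac{1+o(1)}v\int_{\mathcal A'}\varphi\big((1+\delta_n)q(x)\big)\,dx. \tag{A.7}$$

No continuity of $\varphi$ is needed here. The integral does not depend on $\eta$, which is arbitrary.

Let $\tilde\theta$ be drawn uniformly from the tile containing $\hat\theta$, and let $\tilde p$ be its density. By (A.5), $\tilde p\ge w$, where

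$$w(x)=(1+CL^{-1/2})^{-1}v^{-1}\varphi\big((1+\delta_n)q(x)\big)1_{\mathcal A'}(x).$$

By (A.7), $\int|\tilde p-w|\le CL^{-1/2}+o(1)$.

On the ellipsoid $|x|_H\le Db/2$, replace $w$ by its value on the boundary. The mass of $\tilde p$ on this ellipsoid tends to zero, and $w$ is nonincreasing in $|x|_H$ between $Db/4$ and $Db/2$. So the change is $o(1)$ in $L^1$. After normalization, we obtain a density $p_n$ that is a nonincreasing function of $|x|_H$ and satisfies

$$\int|\tilde p-p_n|\le CL^{-1/2}+o(1).$$

By the layer cake representation, $p_n$ is a mixture of uniform densities on the ellipsoids $\{|x|_H\le R\}$.

Finally, let $L=L_n\to\infty$ so slowly that the last distance tends to zero and $L_n=o(D_n)$. A maximal coupling gives $\tilde\theta=R_nH^{-1/2}W_n$ with probability tending to one. Since $\|\tilde\theta-\hat\theta\|\le CL_nb=o_p(R_n)$, (3.5) follows. □

**Proof of Theorem 3.4.** Write $\omega=\omega_n$. Its definition is equivalent to

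$$c_*N(\omega/b)^m=(N\omega^2)^\alpha. \tag{A.8}$$

As $\alpha>2$ and $N\omega^4\to\infty$, it follows that $\omega/b\to\infty$. The vector $(\hat\theta-\theta)/\omega$ maximizes

$$X_n(z)=\omega^{-2}(\xi-\Delta_n)(\theta+\omega z).$$

Take $p>2\alpha$, so that $E\min\{1,|\epsilon|/t\}^p\le Ct^{-\alpha}$. Applying (A.2) with $\ell=T\omega/b$, for $T\geq1$, and using (A.8), we get

$$P\Big(\sup_{\|z\|\ge T}X_n\ge0\Big)\le Cne^{-cN\omega^4}+CT^{m-2\alpha}=o(1)+CT^{m-2\alpha}. \tag{A.9}$$

On $\|z\|\le T$, split the errors at the level $\delta N\omega^2$. The truncated errors have mean

$$O\big((N\omega^2)^{1-\alpha}\big)=O\big(\omega^2(b/\omega)^m\big)=o(\omega^2).$$

Apply (2.3) to their centered versions, with $y=\delta^{1/2}\omega^2/s_n$, on $O((T\omega/b)^m)$ cubes. Their $p$th moment is $O((\delta N\omega^2)^{p-\alpha})$. By (A.8), they contribute at most $2\delta^{1/2}$ to $|X_n|$, except on an event of probability $o(1)+CT^m\delta^{p/2-\alpha}$.

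For the remaining errors, put $z_i=(x_i-\theta)/\omega$ and $e_i=\epsilon_i/(N\omega^2)$. These observations form an independent null array, so the points $(z_i,e_i)$ with $\|z_i\|\le T+1$ converge to a finite Poisson process. Each adds to $X_n$ a bump of width $O(b/\omega)$ and height $h_i+o_p(1)$, where $h_i=\sup_ze_iK(z)$. With probability tending to one, the bumps have disjoint supports. By (A.8), the limiting intensity of the points $(z_i,h_i)$ is $\alpha h^{-\alpha-1}dz\,dh$ for $h>\delta\max(K_+,K_-)$. Also, $\omega^{-2}\Delta_n(\theta+\omega z)\to q(z)$ uniformly on $\|z\|\le T$.

Consider the Poisson process with this intensity on $\mathbb R^m\times(0,\infty)$. The expected number of points with $h-q(z)>t$ is

$$\int(t+q(z))^{-\alpha}dz=c_0t^{m/2-\alpha}.$$

This is finite for $t>0$ and tends to infinity as $t\downarrow0$. Hence the largest value of $h-q(z)$ is positive, has the law of $\Phi$, and exceeds all other values by a positive gap.

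Let $n\to\infty$, then $\delta\to0$, then $T\to\infty$. With (A.9), it follows that $(\hat\theta-\theta)/\omega$ converges in distribution to the location of the winning point. Given $\Phi=t$, this location has density proportional to $(t+q(z))^{-\alpha-1}$. Integrating the normal density against the gamma law shows that this is the density of $(t/S)^{1/2}\zeta$. □

**Proof of Theorem 4.1.** Each subdesign is a grid satisfying our assumptions with $n/J$ in place of $n$, and the $J$ estimates are independent. It suffices to consider subsequences along which the common value of $\kappa_n$ for the subdesigns converges to some $\kappa\in[0,\infty]$.

If $\kappa>0$, Corollary 3.1(a) gives $\tau_n\to0$. For $\kappa=\infty$, Theorem 3.1(a), (2.2) and the bias condition then give a centered nonsingular normal limit. For $0<\kappa<\infty$, Theorem 3.2 gives a symmetric absolutely continuous limit. If $\kappa=0$, Lemma 2.3 and Theorem 3.3 show that the directions of $H^{1/2}(\hat\theta^{(j)}-\theta)$ are asymptotically uniform.

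The event in (4.1) is unchanged if the vectors $\hat\theta^{(j)}-\theta$ are multiplied by separate positive scalars or by a common invertible matrix. Its indicator is continuous at configurations in which every $m$ of the vectors are linearly independent. In each of the three cases, the limit is such a configuration almost surely. The continuous mapping theorem and (F3) give (4.1). □

## References

Akhavan, A., Gogolashvili, D., Tsybakov, A.B. (2022). Estimating the minimizer and the minimum value of a regression function under passive design. arXiv:2211.16457.

Beliaev, D., Hegde, A. (2026). High local maxima of stationary smooth Gaussian fields. arXiv:2602.20434.

Belitser, E., Ghosal, S., van Zanten, H. (2012). Optimal two-stage procedures for estimating location and size of the maximum of a multivariate regression function. *Ann. Statist.* **40**, 2850–2876.

Chen, H., Huang, M.-N.L., Huang, W.-J. (1996). Estimation of the location of the maximum of a regression function using extreme order statistics. *J. Multivariate Anal.* **57**, 191–214.

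Chernoff, H. (1964). Estimation of the mode. *Ann. Inst. Statist. Math.* **16**, 31–41.

Eddy, W.F. (1980). Optimum kernel estimators of the mode. *Ann. Statist.* **8**, 870–882.

Eddy, W.F. (1982). The asymptotic distributions of kernel estimators of the mode. *Z. Wahrsch. Verw. Gebiete* **59**, 279–290.

Einmahl, U., Li, D. (2008). Characterization of LIL behavior in Banach space. *Trans. Amer. Math. Soc.* **360**, 6677–6693. arXiv:math/0608687.

Facer, M.R., Müller, H.G. (2003). Nonparametric estimation of the location of a maximum in a response surface. *J. Multivariate Anal.* **87**, 191–217. Numbering here follows the manuscript version, *Nonparametric Estimation of the Peak Location in a Response Surface*.

Kim, J., Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* **18**, 191–219.

Kuchibhotla, A.K., Balakrishnan, S., Wasserman, L. (2024). The HulC: confidence regions from convex hulls. *J. Roy. Statist. Soc. B* **86**, 586–622.

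Leadbetter, M.R., Lindgren, G., Rootzén, H. (1983). *Extremes and Related Properties of Random Sequences and Processes.* Springer: New York.

Mokkadem, A., Pelletier, M., Thiam, B. (2011). Joint behaviour of semirecursive kernel estimators of the location and of the size of the mode of a probability density function. *J. Probab. Stat.*, Article 564297.

Müller, H.G. (1985). Kernel estimators of zeros and of location and size of extrema of regression functions. *Scand. J. Statist.* **12**, 221–232.

Resnick, S.I. (1987). *Extreme Values, Regular Variation, and Point Processes.* Springer: New York.

Romano, J.P. (1988). On weak convergence and optimality of kernel density estimates of the mode. *Ann. Statist.* **16**, 629–647.

van der Vaart, A.W., Wellner, J.A. (1996). *Weak Convergence and Empirical Processes.* Springer: New York.

Wendel, J.G. (1962). A problem in geometric probability. *Math. Scand.* **11**, 109–111.

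Yoo, W.W., Ghosal, S. (2019). Bayesian mode and maximum estimation and accelerated rates of contraction. *Bernoulli* **25**, 2330–2358.

Ziegler, K. (2002). On nonparametric kernel estimation of the mode of the regression function in the random design model. *J. Nonparametr. Statist.* **14**, 749–774.
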